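# Sharp convergence rates for manifold learning with arbitrary norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph Laplacian can be built from any norm on the ambient space of a data manifold. Kileel, Moscovich, Zelesko and Singer identified its pointwise limit and asked how fast the limit is approached. We show that convergence at a point can be arbitrarily slow. In mean integrated squared error, on a $d$-dimensional submanifold of $\mathbb R^D$, the worst-case rate is exactly $n^{-1/(d+3)}$, compared with $n^{-4/(d+6)}$ for the Euclidean norm. The slow rate occurs on almost every submanifold with $D\ge 2d$, for norms arbitrarily close to the Euclidean one. In contrast, on almost every submanifold with $D\le 2d-6$, all norms achieve the Euclidean rate. As an application, we prove that a random rotation of the norm restores the Euclidean rate on every manifold when $d\ge5$. For weighted $\ell_1$-norms and $d\le 3$, it does so on no manifold.

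## 1 Introduction

Many methods of data analysis assume that a sample $x_1,\dots,x_n\in\mathbb R^D$ is drawn from a submanifold $\mathcal M$ of dimension $d$. Laplacian eigenmaps and diffusion maps [2, 4] extract the geometry of $\mathcal M$ from the sums
$$\sum_{i=1}^n \exp\left(-\|x_i-p\|^2/\sigma^2\right)\big(f(x_i)-f(p)\big).$$
For the Euclidean norm, a rescaling of this sum approximates the Laplace–Beltrami operator applied to $f$. The bias is $O(\sigma^2)$, and a suitable bandwidth $\sigma$ gives mean squared error $O(n^{-4/(d+6)})$ [4, 10].

Kileel, Moscovich, Zelesko and Singer [8] proved that a limit $\Delta_{\mathcal M,\mathcal B}f$ exists for every norm, where $\mathcal B$ denotes the unit ball. Their theorem has no error bound, and the first open problem they list is to find the rate and its dependence on the norm. Does the Euclidean rate survive? If not, how much is lost, and on which manifolds?

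At a single point there is no rate at all (Theorem 5), so we integrate the squared error over $\mathcal M$. Our main result (Theorem 6) constructs, on every manifold, a nearly Euclidean norm whose error is at least of order $n^{-k/(d+2+k)}$ for all bandwidths. The integer $k$ is read off from the second fundamental form, and generically $k=\max(1,2d+1-D)$. Theorem 7 shows that this bound is attained whenever $k=1$. It also shows that, generically, no norm is slower than the Euclidean rate once $D\le 2d-6$.

The mechanism is geometric. The first-order term of $\Delta_{\mathcal M,\mathcal B}$ averages the gradient of the norm over the tangent directions at $p$. That gradient jumps across the creases of $\partial\mathcal B$. Averaging smooths out a crease that cuts the tangent space transversally, but not one that contains a piece of it. The rate depends on how many tangent spaces a single crease can follow.

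A second contribution concerns the orientation of the norm (Section 6). After a random rotation, the worst case on every manifold corresponds to $k=d$, until the Euclidean rate is reached. For example, the $\ell_1$-norm on the flat torus in $\mathbb R^{2d}$ has the worst possible rate, while for $d\geq5$ a randomly rotated copy has the Euclidean rate.

### 1.1 Related work

The closest work is [8], which also exhibited a discontinuous first-order coefficient for a weighted $\ell_1$-norm on the circle. Later pointwise error bounds use hypotheses that a general norm does not satisfy. Xu and Singer [15] treat metrics that approximate a Riemannian distance to high order, and Xu [14] treats smooth symmetric divergences. Debaussart-Joniec, Blanchard and Kalogeratos [5] obtain rates for smooth, strongly convex Finsler metrics. Guérin, Nguyen and Tran [6] allow irregular kernel profiles, with the Euclidean distance. We know of no earlier rate valid for all norms, or of a lower bound separating them from the Euclidean norm, in the setting of [8].

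Our upper bounds use three established ideas. Radon transforms are smoothing in $L^2$ [7, 13]. Averaging over rotations gives an arbitrary convex body the Fourier decay of a ball [3]. Degenerate oscillatory integrals improve when damped by a curvature or Hessian factor [9, 11]. We prove the particular damped estimate that we need.

| Symbol | Description |
|---|---|
| $\lvert\cdot\rvert$, $\lVert\cdot\rVert_{\mathcal B}$ | Euclidean norm, norm with unit ball $\mathcal B$ |
| $m=D-d$ | Codimension of $\mathcal M$ |
| $T_p\mathcal M\subseteq\mathbb R^D$, $\mathbb S_p$ | Linear tangent space and its Euclidean unit sphere |
| $Q_p(\cdot,\cdot)$ | Second fundamental form |
| $R_n(\mathcal B)$ | Integrated error at the best bandwidth |
| $\rho_k(n)$ | The rate $n^{-k/(d+2+k)}$ |

## 2 Background: graph Laplacians with a general norm

Throughout, $\mathcal M\subseteq\mathbb R^D$ is a smooth compact connected submanifold without boundary, $1\le d<D$, and $f\in C^\infty(\mathcal M)$. The points $x_i$ are i.i.d. and uniform on $\mathcal M$. Put $K(x)=\Gamma(\frac{d+4}2)^{-1}\exp(-\|x\|_{\mathcal B}^2)$. The rescaled point-cloud Laplacian is
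$$\widehat L_{n,\sigma}f(p)=\frac{\operatorname{vol}(\mathcal M)}{n\sigma^{d+2}}\sum_{i=1}^nK\Big(\frac{x_i-p}\sigma\Big)\big(f(x_i)-f(p)\big).$$
Its expectation is $L_\sigma f=L_\sigma[K]f$, where for any kernel $\kappa$ we write
$$L_\sigma[\kappa]f(p)=\frac1{\sigma^{d+2}}\int_{\mathcal M}\kappa\Big(\frac{x-p}\sigma\Big)\big(f(x)-f(p)\big)\,dx .$$
Constants implicit in $\lesssim$ and $O(\cdot)$ may depend on $\mathcal M$, $\mathcal B$ and $f$. They never depend on $n$, $\sigma$, or the scale parameters $t,\lambda$ used later.

### 2.1 Existing theory: the limiting operator

**Theorem 1** ([8, Secs. 3.3–3.5 and 4]). *For every norm and every $p\in\mathcal M$, as $\sigma\to0$, $L_\sigma f(p)$ converges to*
$$\Delta_{\mathcal M,\mathcal B}f(p)=\Big\langle\operatorname{hess}f(p),\ \tfrac12\int_{T_p\mathcal M\cap\mathcal B}ss^\top ds\Big\rangle+\langle\operatorname{grad}f(p),b(p)\rangle$$
*for a certain vector field $b$. The first term is continuous in $p$. If $N=\|\cdot\|_{\mathcal B}$ is $C^1$ near almost every $s\in\mathbb S_p$, then*
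$$b(p)=-\frac12\int_{\mathbb S_p}\frac{\langle\nabla N(s),Q_p(s,s)\rangle}{N(s)^{d+3}}\,s\,ds.\tag{1}$$

Eq. (1) is the formula of [8] for the tilt function, simplified by Euler's identity. We study
$$R_n(\mathcal B)=\inf_{\sigma>0}\ \mathbb E\,\big\|\widehat L_{n,\sigma}f-\Delta_{\mathcal M,\mathcal B}f\big\|^2_{L^2(\mathcal M)}.$$
The bandwidth may thus be tuned with full knowledge of $\mathcal M$, $\mathcal B$ and $f$. In the notation of the table, the Euclidean rate is $\rho_4(n)$.

## 3 Ingredients, main theorem statements, first examples

### 3.1 Preliminaries from differential geometry

**Definition 1** (Crease codimension). Let $r$ be the largest rank of the linear map $Q_p(v,\cdot)$, over all $p\in\mathcal M$ and $v\in T_p\mathcal M$. Set $k(\mathcal M)=d+1-r$.

Compactness forces $r\geq1$, so $1\le k(\mathcal M)\le d$. Every hypersurface has $k(\mathcal M)=d$.

**Definition 2** (Transverse submanifold). We call $\mathcal M$ *transverse* if the map $(p,\nu)\mapsto\langle\nu,Q_p(\cdot,\cdot)\rangle$, defined on nonzero normal vectors, is transverse to the manifold of symmetric forms of corank $j$ for every $j$.

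We say that a property holds for *almost every* submanifold if, for each $\mathcal M$, it holds for $(\mathrm{id}+P)(\mathcal M)$ for Lebesgue-almost every small polynomial map $P:\mathbb R^D\to\mathbb R^D$ of degree at most two.

**Lemma 2.** *Almost every submanifold is transverse and has $k(\mathcal M)=\max(1,2d+1-D)$.*

The proof is in Appendix A.

### 3.2 Preliminaries from convex geometry and harmonic analysis

**Lemma 3.** *Let $g$ be smooth on $\mathbb R^D\setminus\{0\}$ and positively homogeneous of degree one. Then $|x|+\epsilon g(x)$ is convex, and positive off the origin, once $|\epsilon|$ is small in terms of $\|g\|_{C^2(\mathbb S^{D-1})}$.*

*Proof.* Positivity is clear. At a unit vector $x$, the Hessians of $|\cdot|$ and of $g$ both annihilate $x$. On $x^\perp$ the first is the identity and the second is bounded. ∎

**Theorem 4** (Hörmander [7]; see [12, Ch. IX, §1]). *Let $\Phi(z,z')$ be smooth and real, and let $A(z,z')$ be smooth with compact support. If $\partial_z\partial_{z'}\Phi$ has rank at least $r$ on the support of $A$, then the operator $q\mapsto\int e^{i\lambda\Phi}A\,q(z')\,dz'$ has $L^2$ norm $O(\lambda^{-r/2})$. The bound is uniform under small smooth perturbations of $\Phi$, and for bounded families of $A$ with fixed support.*

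The usual statement has an invertible $r\times r$ mixed Hessian. The version above follows by taking a partition of unity and freezing the remaining variables.

### 3.3 Main theorem statements

**Theorem 5** (No rate at a point). *For every $\mathcal M$ there are a point $p$ and a linear function $f$ with the following property. Given any positive sequence $\varepsilon_n\to0$, there is a norm, $C^1$ off the origin, such that for all bandwidths $\sigma_n\to0$,*
$$\mathbb E\,\big|\widehat L_{n,\sigma_n}f(p)-\Delta_{\mathcal M,\mathcal B}f(p)\big|^2\ge\varepsilon_n\quad\text{for all large }n.$$

**Theorem 6** (Main result: a lower bound on every manifold). *Let $k=k(\mathcal M)$, and suppose that the critical set of $f$ has measure zero. For each $\epsilon>0$ there is a norm with $|x|\le\|x\|_{\mathcal B}\le(1+\epsilon)|x|$ such that*
$$R_n(\mathcal B)\gtrsim n^{-k/(d+2+k)}.$$
*It can be taken to be the maximum of two smooth norms.*

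To state the upper bounds, put
$$\rho_*(n)=\begin{cases}n^{-d/(2d+2)}&d\le3,\\ n^{-2/5}\log^2n&d=4,\\ n^{-4/(d+6)}&d\ge5.\end{cases}$$

**Theorem 7** (Upper bounds for all norms). *For every norm and every smooth $f$:*

1. *$R_n(\mathcal B)\lesssim n^{-1/(d+3)}$ on every $\mathcal M$.*
2. *$R_n(\mathcal B)\lesssim\rho_*(n)$ if $\mathcal M$ is a hypersurface with nowhere vanishing Gauss–Kronecker curvature.*
3. *$R_n(\mathcal B)\lesssim n^{-4/(d+6)}$ if $\mathcal M$ is transverse and $D\le2d-6$.*

Theorems 5 and 6 are proved in Section 4, and Theorem 7 in Section 5.

### 3.4 Example: generic manifold, worst norm

For $f$ as in Theorem 6, Lemma 2 gives the following picture on almost every submanifold.

| Ambient dimension | Worst rate over all norms |
|---|---|
| $D\ge2d$ | exactly $n^{-1/(d+3)}$ |
| $D=2d-1$ | no faster than $n^{-2/(d+4)}$ |
| $D=2d-2$ | no faster than $n^{-3/(d+5)}$ |
| $D\le2d-6$ | $O(n^{-4/(d+6)})$, the Euclidean rate |

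In particular, the usual regime $D\gg d$ of manifold learning is the worst one.

### 3.5 Example: sphere, worst norm

For $\mathbb S^d\subseteq\mathbb R^{d+1}$, Theorem 6 and part 2 of Theorem 7 match when $d\le3$. The worst rates for $d=1,2,3$ are exactly $n^{-1/4}$, $n^{-1/3}$ and $n^{-3/8}$. For $d=4$ the worst rate is $n^{-2/5}$ up to logarithms.

## 4 Proof of Theorems 5 and 6

We first show that $L_\sigma f$ varies little over distances much smaller than $\sigma$. It therefore cannot follow a jump of the limit. We then build a norm whose limit jumps along a submanifold of codimension $k(\mathcal M)$.

### 4.1 Step 1: reduce to kernels supported in an annulus

Call $\kappa:\mathbb R^D\to\mathbb R$ *admissible* if it is even, $1$-Lipschitz, compactly supported in $\{1<|x|<5\}$, and satisfies $\nabla^2\kappa\preceq I$ in the sense of distributions. This class is invariant under rotations.

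Choose a smooth radial $\psi\ge0$, supported in this annulus, with $\sum_{j\in\mathbb Z}\psi(2^{-j}x)=1$ for $x\ne0$. Set $K_j(x)=K(2^jx)\psi(x)$. Then
$$L_\sigma f=\sum_{j\in\mathbb Z}2^{j(d+2)}L_{2^j\sigma}[K_j]f.\tag{2}$$
Since $N^2=\|\cdot\|_{\mathcal B}^2$ is convex, we have $\nabla^2K\preceq K\,\nabla(N^2)\nabla(N^2)^\top$. The product rule now shows that $K_j$ is $Ce^{-c4^j}$ times an admissible kernel, with $C,c>0$ independent of $j$.

### 4.2 Step 2: use graph coordinates

Cover $\mathcal M$ by finitely many pieces that are, after a rigid motion, graphs $\{(u,h(u))\}$ with $\|Dh\|\le1$. We let $u$ range over a ball $\Omega\subseteq\mathbb R^d$, with $h$ defined on a larger ball. Regard $f$ as a function of $u$, and let $J(u)$ be the volume density.

Fix an even cutoff $\chi_0$, equal to $1$ on $\{\frac12\le|s|\le5\}$ and supported in $\{\frac13\le|s|\le6\}$. For $|t|\le t_0$, with $t_0$ small, define
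$$Y_t(u,s)=\frac{h(u+ts)-h(u)}t,\qquad a_t(u,s)=\chi_0(s)\frac{f(u+ts)-f(u)}t\,J(u+ts).$$
Both are smooth in $(t,u,s)$, including at $t=0$, where $Y_0=Dh(u)s$. Note that $|Y_t|\le|s|$. For admissible $\kappa$ and $\sigma\le t_0$, a change of variables gives
$$L_\sigma[\kappa]f=\frac{G_\sigma[\kappa]}\sigma,\qquad G_t[\kappa](u):=\int\kappa\big(s,Y_t(u,s)\big)\,a_t(u,s)\,ds.\tag{3}$$
The substitution $(t,s)\mapsto(-t,-s)$ reverses the signs of $(s,Y_t)$ and of $a_t$. Hence **$G_t[\kappa]$ is odd in $t$ whenever $\kappa$ is even.**

**Lemma 8.** *For all $\sigma>0$, the function $L_\sigma f$ is $O(1)$ and has Lipschitz constant $O(1/\sigma)$. The same holds for $L_\sigma[\kappa]f$, uniformly over admissible $\kappa$.*

*Proof.* The function $G_t[\kappa](u)$ is Lipschitz in $(t,u)$ and vanishes at $t=0$. By (3), this proves the claim for admissible kernels when $\sigma\le t_0$. For $\sigma>t_0$ it is immediate from the definition. Now sum (2). ∎

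### 4.3 Step 3: separate the bias from the variance

We have
$$n\operatorname{Var}\widehat L_{n,\sigma}f(p)=\frac{\operatorname{vol}(\mathcal M)}{\sigma^{2d+4}}\int_{\mathcal M}K\Big(\frac{x-p}\sigma\Big)^2\big(f(x)-f(p)\big)^2dx-\big(L_\sigma f(p)\big)^2.$$
The last term is bounded, and $K$ lies between two Euclidean Gaussians. Therefore, for small $\sigma$,
$$\operatorname{Var}\widehat L_{n,\sigma}f(p)\lesssim\frac1{n\sigma^{d+2}},\tag{4}$$
and the reverse inequality holds on each compact set where $\operatorname{grad}f\ne0$.

**Lemma 9** (Jumps force bias). *Suppose that there are local coordinates $(u',u'')\in\mathbb R^{d-k}\times\mathbb R^k$, a nonempty open cone $\mathcal C\subseteq\mathbb R^k\setminus\{0\}$ and $\delta>0$ such that*
$$|\Delta_{\mathcal M,\mathcal B}f(u',u'')-\Delta_{\mathcal M,\mathcal B}f(u',-u'')|\ge\delta$$
*for all small $(u',u'')$ with $u''\in\mathcal C$. Then $R_n(\mathcal B)\gtrsim\rho_k(n)$.*

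*Proof.* Restrict to $|u'|\le c$ and $|u''|\le c\min(\sigma,1)$. For small $c$, Lemma 8 shows that the values of $L_\sigma f$ at $(u',\pm u'')$ differ by at most $\delta/2$. So for $u''\in\mathcal C$, the bias has size at least $\delta/4$ at one of these two points. Integrating,
$$\|L_\sigma f-\Delta_{\mathcal M,\mathcal B}f\|_{L^2}^2\gtrsim\min(\sigma,1)^k .$$
This suffices when $\sigma\ge c\,n^{-1/(d+2+k)}$. For smaller $\sigma$ the integrated variance is $\gtrsim\rho_k(n)$, since $f$ is nonconstant. ∎

### 4.4 Step 4: crease the Euclidean ball along a family of tangent spaces

We now prove Theorem 6. Let $r$ be as in Definition 1. The points where rank $r$ is attained form an open set, so one of them, $p_0$, is not critical for $f$. Write $Q=Q_{p_0}$. Choose a unit vector $v\in T_{p_0}\mathcal M$ with
$$\operatorname{rank}Q(v,\cdot)=r,\qquad Q(v,v)\ne0,\qquad\langle\operatorname{grad}f(p_0),v\rangle\ne0.$$
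This is possible because each condition fails only on a proper algebraic subset of $T_{p_0}\mathcal M$.

Next choose an $(r-1)$-dimensional subspace $V\not\ni v$ such that $Q(v,\cdot)$ is injective on $V\oplus\mathbb Rv$. There is then a normal vector $\eta$ with
$$\langle\eta,Q(v,V)\rangle=0,\qquad\langle\eta,Q(v,v)\rangle=1.$$

Use graph coordinates at $p_0$, with $Dh(0)=0$ and $D^2h(0)=Q$. The tangent space at $u$ is parameterized by $X(u,s)=(s,Dh(u)s)$. Restrict $X$ to $u\in V$ and $\langle s,v\rangle=1$. Near $(0,v)$, this is an immersion into the hyperplane $\{x:\langle x,v\rangle=1\}$. Its tangent space at $v$ is $(T_{p_0}\mathcal M\cap v^\perp)\oplus Q(v,V)$, which is orthogonal to $\eta$.

Hence there is a smooth function $\ell$ near $v$ in this hyperplane that vanishes on the image and has gradient $\eta$ at $v$. Extend $\ell$ to a double cone around $\pm v$ as an even function, positively homogeneous of degree one. Since $\ell(v)=0$, we still have $\nabla\ell(v)=\eta$.

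Write $u=u'+u''\in V\oplus V^\perp$, and note that $\dim V^\perp=k$. The function $\ell(X(u,s))$ vanishes when $u''=0$. Its $u$-gradient at $(0,v)$ is $\xi=\langle\eta,Q(v,\cdot)\rangle$, a nonzero element of $V^\perp$. Thus
$$\ell(X(u,s))=\langle\xi,u''\rangle+o(|u''|)\quad\text{as }(u,s)\to(0,v).\tag{5}$$
Set $\mathcal C=\{u'':\langle\xi,u''\rangle>\frac12|\xi||u''|\}$.

Let $\chi\ge0$ be smooth off the origin, even and homogeneous of degree zero, with $\chi(v)=1$ and support in a narrow double cone around $\pm v$. For small $\epsilon'>0$, Lemma 3 provides smooth norms
$$N_\pm(x)=|x|\pm\epsilon'\chi(x)\ell(x).$$
Define $\|\cdot\|_{\mathcal B}=\max(N_+,N_-)$. This lies between $|\cdot|$ and $(1+\epsilon)|\cdot|$ if $\epsilon'$ is small enough.

By (5), when $u$ is small and $\pm u''\in\mathcal C$, this norm equals $N_\pm$ near every nonzero tangent vector at $u$. At such points $\Delta_{\mathcal M,\mathcal B}f=\Delta_\pm f$, where $\Delta_\pm$ is the limiting operator of $N_\pm$. Both functions $\Delta_\pm f$ are continuous.

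On $T_{p_0}\mathcal M$ we have $N_\pm=|\cdot|$ and $\nabla(\chi\ell)=\chi\nabla\ell$. So Theorem 1 gives
$$\Delta_+f(p_0)-\Delta_-f(p_0)=-\epsilon'\int_{\mathbb S_{p_0}}\chi(s)\,\langle\nabla\ell(s),Q(s,s)\rangle\,\langle\operatorname{grad}f(p_0),s\rangle\,ds.$$
The integrand is even and is nonzero at $v$. It has constant sign if the support of $\chi$ is narrow, so the integral is nonzero. Lemma 9 applies, and Theorem 6 follows. ∎

### 4.5 Step 5: let creases accumulate at one tangent space

We now prove Theorem 5. Let $p$ be a point of $\mathcal M$ farthest from the origin. Then $\nu=-p/|p|$ is normal to $\mathcal M$ at $p$, and
$$\langle x-p,\nu\rangle\ge\frac{|x-p|^2}{2|p|}\qquad(x\in\mathcal M).\tag{6}$$
Fix $v\in\mathbb S_p$ and let $f(x)=\langle x,v\rangle$. Take a cutoff $0\le\chi\le1$, smooth off the origin and positively homogeneous of degree zero, equal to $1$ near $v$ and supported in $\{\langle x,v\rangle\geq|x|/2\}$.

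For $\tau\in(0,1]$ put $g_\tau(x)=\chi(x)(\langle x,\nu\rangle-\tau|x|)$. By Lemma 3, one small $\epsilon>0$ makes all the functions
$$\max\big(|x|,\ |x|+\epsilon g_\tau(x),\ |x|+\epsilon g_\tau(-x)\big)$$
norms. Their average against an atomless probability measure $\pi$ on $(0,1]$ is the norm
$$\|x\|_{\mathcal B}=|x|+\epsilon|x|\sum_\pm\chi(\pm x)\,\Psi\Big(\pm\frac{\langle x,\nu\rangle}{|x|}\Big),\qquad\Psi(y)=\int(y-\tau)_+\,d\pi(\tau).$$
Here $\Psi$ is $C^1$ and vanishes on $(-\infty,0]$. The norm is therefore $C^1$ off the origin, and agrees with $|\cdot|$ to first order along $T_p\mathcal M$. By Theorem 1, its limit at $p$ equals the Euclidean limit.

Let $L^E_\sigma$ denote $L_\sigma$ for the Euclidean norm. By (6), only the term with the plus sign is active on chords $x-p$. Where it is active, $f(x)-f(p)\ge|x-p|/2$. So the integrand of $L^E_\sigma f(p)-L_\sigma f(p)$ is nonnegative.

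The part of $\mathcal M$ with $\chi(x-p)=1$ and $\sigma\le|x-p|\le2\sigma$ has volume $\gtrsim\sigma^d$. On it, by (6), the two kernels differ by $\gtrsim\Psi(2c\sigma)$, where $c=1/(4|p|)$. Hence, for small $\sigma$,
$$L^E_\sigma f(p)-L_\sigma f(p)\gtrsim\Psi(2c\sigma)/\sigma\gtrsim\pi\big((0,c\sigma]\big),$$
with constants independent of $\pi$.

The Euclidean bias tends to zero, and so does $e(\sigma)=\sup\{\sqrt{\varepsilon_n}:n\ge\sigma^{-d-2}\}$. Any function tending to zero at the origin is dominated near the origin by a continuous distribution function on $(0,1]$. We may therefore choose $\pi$ so that
$$|L_\sigma f(p)-\Delta_{\mathcal M,\mathcal B}f(p)|\ge e(\sigma)\quad\text{for all small }\sigma.$$
If $n\sigma_n^{d+2}\ge1$, the squared bias is at least $\varepsilon_n$. Otherwise the variance is $\gtrsim1$ by Step 3. ∎

## 5 Proof of Theorem 7

Convexity gives the kernel one bounded derivative and two integrable derivatives. This alone yields part 1. For the other parts, we gain further derivatives from the integration over $s$ in (3).

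### 5.1 Step 1: compare two bandwidths

For real $k\ge1$, let $\beta_k(\sigma)=\sigma^{\min(k,4)/2}$, with an extra factor $\log(2+1/\sigma)$ when $k=4$.

**Lemma 10.** *Suppose that in every chart, uniformly over smooth admissible $\kappa$ and small $\sigma$,*
$$\|G_\sigma[\kappa]-2G_{\sigma/2}[\kappa]\|_{L^2(\Omega)}\lesssim\sigma\beta_k(\sigma).\tag{7}$$
*Then $R_n(\mathcal B)\lesssim\rho_{\min(k,4)}(n)$ for every norm, with an extra factor $\log^2n$ when $k=4$.*

*Proof.* By (3), $\|L_\sigma[\kappa]f-L_{\sigma/2}[\kappa]f\|_{L^2}\lesssim\beta_k(\sigma)$. This extends to all admissible kernels by mollification, and to all $\sigma>0$ by Lemma 8.

We have $\beta_k(2^j\sigma)\lesssim\max(2^{j/2},2^{2j})\beta_k(\sigma)$ for $j\in\mathbb Z$. So we may sum (2), and then telescope over $\sigma,\sigma/2,\sigma/4,\dots$ using Theorem 1. This gives
$$\|L_\sigma f-\Delta_{\mathcal M,\mathcal B}f\|_{L^2}\lesssim\beta_k(\sigma).$$
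Combine this with (4) at $\sigma=n^{-1/(d+2+\min(k,4))}$. ∎

### 5.2 Step 2: use convexity and obtain part 1

Let $F(u,s)=\kappa(s,Dh(u)s)$. Admissibility gives $|\nabla_uF|\le C$ and $\nabla_u^2F\preceq CI$. Thus $|\partial_e^2F|\le2C-\partial_e^2F$ for each unit direction $e$ in the $u$-space. Integrating along lines gives $\int|\partial_e^2F|\,du\lesssim1$, over a ball slightly larger than $\Omega$.

The midpoint rule gives $Y_t(u,s)=Dh(u+ts/2)s+O(t^2)$. Expand $a_t$ to first order in $t$, and use that $F$ is Lipschitz and $G_0=0$. We obtain
$$G_\sigma-2G_{\sigma/2}=\int\Big[F\big(u+\tfrac\sigma2s,s\big)-2F\big(u+\tfrac\sigma4s,s\big)+F(u,s)\Big]a_0(u,s)\,ds+O(\sigma^2).$$
This is $O(\sigma)$ in $L^\infty(\Omega)$ and $O(\sigma^2)$ in $L^1(\Omega)$. It is therefore $O(\sigma^{3/2})$ in $L^2(\Omega)$. This is (7) with $k=1$, and part 1 follows.

### 5.3 Step 3: decompose in frequency

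Write points of $\mathbb R^D$ as $(s,y)\in\mathbb R^d\times\mathbb R^m$, and let $\mathcal A=\{\eta\in\mathbb R^m:\frac12\le|\eta|\le2\}$. A *$\lambda$-atom* is a smooth function $g(s,y)$ that vanishes for $|s|>6$, has partial Fourier transform $\widetilde g(s,\cdot)$ supported in $\lambda\mathcal A$, and satisfies
$$\|g\|_\infty\le1,\qquad\|g\|_{L^2}^2\le\lambda^{-1}.$$
For a smooth amplitude $A(u,s)$ supported in $\frac13\le|s|\le6$, put
$$T_tg(u)=\int g\big(s,Y_t(u,s)\big)A(u,s)\,ds.$$

**Proposition 11.** *Suppose that, for small $t>0$ and $2\le\lambda\le t^{-3}$,*
$$\|T_tg\|^2_{L^2(\Omega)}\lesssim(\lambda^{-1}+t)^k,\tag{8}$$
*uniformly over $\lambda$-atoms and bounded families of amplitudes. Then (7) holds.*

*Proof.* Take a radial Littlewood–Paley decomposition $\kappa=\sum_{\lambda=1,2,4,\dots}\kappa_\lambda$ in the variable $y$. Each piece is even, and $\kappa_1$ has bounded $y$-derivatives of all orders.

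As in Step 2, $\|\nabla\kappa\|_\infty+\|\Delta_y\kappa\|_{L^1}\lesssim1$. Hence, for $\lambda\ge2$,
$$\|\partial_y^\alpha\kappa_\lambda\|_\infty\lesssim\lambda^{|\alpha|-1},\qquad\|\partial_y^\alpha\kappa_\lambda\|_{L^1}\lesssim\lambda^{|\alpha|-2}.$$
So $\partial_y^\alpha\kappa_\lambda$ is $O(\lambda^{|\alpha|-1})$ times a $\lambda$-atom. We bound the contribution of $\kappa_\lambda$ to (7) in three ranges.

- For $\lambda\le\sigma^{-1}$, the derivative $\partial_t^3G_t[\kappa_\lambda]$ is a finite sum of terms $T_t(\partial_y^\alpha\kappa_\lambda)$ with $|\alpha|\le3$. Its norm is $O(\lambda^{2-k/2})$ for $0<t\le\sigma$. Since $G_t$ is odd, Taylor's formula bounds the contribution by $O(\sigma^3\lambda^{2-k/2})$.
- For $\sigma^{-1}<\lambda\le\sigma^{-3}$, apply (8) at $t=\sigma$ and $t=\sigma/2$. The contribution is $O(\lambda^{-1}\sigma^{k/2})$.
- For $\lambda>\sigma^{-3}$, the supremum bound gives $O(\lambda^{-1})$.

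The total is
$$\lesssim\sigma^3\sum_{\lambda\le1/\sigma}\lambda^{2-k/2}+\sigma^{1+k/2}+\sigma^3\lesssim\sigma\beta_k(\sigma).\qquad∎$$

### 5.4 Step 4: use curvature and obtain part 2

Put $q(s,\eta)=\widetilde g(s,\lambda\eta)$. Fourier inversion and Plancherel's theorem give
$$T_tg(u)=\Big(\frac\lambda{2\pi}\Big)^m\int_{\mathcal A}\int e^{i\lambda\langle\eta,Y_t(u,s)\rangle}A(u,s)\,q(s,\eta)\,ds\,d\eta,\qquad\|q\|_{L^2}^2\lesssim\lambda^{-m-1}.\tag{9}$$
Suppose that the mixed Hessian of $\langle\eta,Dh(u)s\rangle$, in $u$ against $(s,\eta)$, has rank at least $r$ whenever $s\neq0$ and $\eta\ne0$. For small $t$, Theorem 4 then yields
$$\|T_tg\|_{L^2}^2\lesssim\lambda^{2m}\lambda^{-r}\lambda^{-m-1}=\lambda^{-(r-m+1)}.\tag{10}$$
In part 2 we have $m=1$, and the block $\eta D^2h(u)$ is invertible. So (8) holds with $k=d$, which proves part 2.

### 5.5 Step 5: damp the degenerate directions and obtain part 3

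On a general manifold the Hessians $\langle\eta,D^2h\rangle$ can be singular. We suppress these degeneracies with a weight. For a function $\varphi$, let $\mu_1(u)\le\dots\le\mu_d(u)$ be the absolute values of the eigenvalues of $\nabla^2\varphi(u)$.

**Lemma 12** (Damped estimate). *Let $\varphi$ range over a $C^\infty$-bounded family of real functions on a neighborhood of $\overline\Omega$. For a sufficiently large constant $C_0$, define*
$$Sq(u)=\int_{|s|\le6}e^{i\lambda(\varphi(u+ts)-\varphi(u))/t}q(s)\,ds,\qquad\omega(u)=\prod_{i=1}^d\Big(\lambda^{-1}+\mu_i(u)\mathbf 1_{\{\mu_i(u)\ge C_0t\}}\Big).$$
*Then for every $\epsilon>0$, all small $t>0$ and all $\lambda\ge2$,*
$$\int_\Omega\omega\,|Sq|^2\,du\lesssim_\epsilon\lambda^{-d+\epsilon}\|q\|_{L^2}^2.$$

The proof is in Appendix B. Now let $\mathcal M$ be transverse, with $m\le d-6$.

Cut off $A$ in $u$ and expand it in a Fourier series in $u$. The coefficients are functions of $s$ with summable suprema, and each can be absorbed into the atom. We may thus assume $A=1$.

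Apply Lemma 12 to $\varphi=\langle\eta,h\rangle$ for $\eta\in\mathcal A$. Call the weights $\omega_\eta$, and put $Z(u)=\int_{\mathcal A}\omega_\eta(u)^{-1}d\eta$. The Cauchy–Schwarz inequality in $\eta$, applied to (9), gives
$$\int_\Omega\frac{|T_tg|^2}Z\,du\lesssim\lambda^{2m}\lambda^{-d+\epsilon}\lambda^{-m-1}\le\lambda^{-7+\epsilon}.\tag{11}$$

We claim that, for $\lambda\le t^{-3}$,
$$\int_\Omega Z^2\,du\lesssim\int_\Omega\int_{\mathcal A}\omega_\eta^{-2}\,d\eta\,du\lesssim\lambda\,(1+\lambda t)^9\log\lambda.\tag{12}$$
The first inequality is Cauchy–Schwarz. For the second, by compactness it suffices to work near a point $(u,\eta)$ where $\langle\eta,D^2h(u)\rangle$ has some corank $j$.

Take the Schur complement of an invertible $(d-j)\times(d-j)$ principal block. Transversality says that this complement, as a function of $(u,\eta)$, is a submersion into the symmetric $j\times j$ matrices. Locally it therefore pushes Lebesgue measure forward to a measure with bounded density. Its ordered absolute eigenvalues $z_1\le\dots\le z_j$ are comparable to $\mu_1,\dots,\mu_j$, and the other $\mu_i$ are bounded below.

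Under Lebesgue measure on symmetric matrices, the eigenvalue density is a constant times the absolute Vandermonde determinant [1, Sec. 2.5]. This is $O(\prod_iz_i^{i-1})$. The local integral is therefore at most a constant times
$$\prod_{i=1}^j\Big(\lambda^2t^i+\int_0^1\frac{z^{i-1}\,dz}{(\lambda^{-1}+z)^2}\Big).$$
The first factor is $O(\lambda(1+\lambda t))$, and the second is $O((1+\lambda t)^2\log\lambda)$. The next three are each $O((1+\lambda t)^2)$. All later factors are $O(1)$, because $\lambda^2t^6\le1$. This proves (12).

Finally, $|T_tg|\lesssim1$. Hölder's inequality, (11) and (12) give
$$\int_\Omega|T_tg|^2\lesssim\int_\Omega|T_tg|^{4/3}\le\Big(\int_\Omega\frac{|T_tg|^2}Z\Big)^{2/3}\Big(\int_\Omega Z^2\Big)^{1/3}\lesssim\lambda^{-13/3+\epsilon}(1+\lambda t)^3.$$
With $\epsilon=1/12$, this implies (8) for $k=17/4>4$. Part 3 follows from Proposition 11 and Lemma 10. ∎

## 6 Application: randomly rotated norms

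The norm of Theorem 6 is aligned with the tangent spaces of $\mathcal M$. We now determine how much of the loss remains when the alignment is random. For $U\in O(D)$, let $\mathcal B_U$ be the unit ball of $x\mapsto\|Ux\|_{\mathcal B}$, and let $dU$ denote Haar probability measure.

### 6.1 Any manifold, random orientation

**Theorem 13.** *Let $\mathcal M$ be arbitrary.*

1. *For every norm and every smooth $f$, $\int R_n(\mathcal B_U)\,dU\lesssim\rho_*(n)$.*
2. *Let $\|x\|_{\mathcal B}=\sum_iw_i|x_i|$ with all $w_i>0$, and let the critical set of $f$ have measure zero. Then for almost every $U$, $R_n(\mathcal B_U)\gtrsim_U n^{-d/(2d+2)}$.*

Thus for $d\le3$ a weighted $\ell_1$-norm, the type used in the experiments of [8], has the worst averaged rate of all norms on every manifold.

*Proof of part 1.* Rotating the norm is equivalent to rotating $\mathcal M$ and $f$. Near any $(U_0,p_0)$, the manifolds $U(\mathcal M-p_0)$ are graphs of functions $h(U,u)$ over a fixed plane. Lemma 10 and Proposition 11 hold, with the same proofs, for the $L^2$ norm in $(U,u)$.

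The matrix $P=D_uh(U,u)\in\mathbb R^{m\times d}$ is a coordinate for the tangent plane in the Grassmannian. Since $O(D)$ acts transitively there, $(U,u)\mapsto P$ is a submersion on a small chart.

At $t=0$ the phase in (9) is $\langle P,\eta s^\top\rangle$. Its mixed Hessian, in $(U,u)$ against $(s,\eta)$, therefore has the same rank as the map $(s,\eta)\mapsto\eta s^\top$. That rank is $d+m-1$ for $s\neq0$ and $\eta\ne0$. By (10), the estimate (8) holds with $k=d$. ∎

*Proof of part 2.* Here $x_1,\dots,x_D$ denote the rotated coordinate functions on $\mathcal M$. Let $p_0$ maximize $x_1$. For almost every $U$, three things hold.

- The Hessian of $x_1$ at $p_0$ is negative definite. This is Sard's theorem for the Gauss map from the unit normal bundle to $\mathbb S^{D-1}$.
- The point $p_0$ is not critical for $f$. Indeed, the Gauss map is smooth between manifolds of equal dimension, so it sends the normals over a null set to a null set.
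- The point $p_0$ is not critical for any $x_i$ with $i\ge2$. Given the first axis, the $i$-th is uniformly distributed in its orthogonal complement, which contains $T_{p_0}\mathcal M$.

Away from the critical points of the coordinates, Eq. (1) reads $b=\sum_ib_i$, where
$$b_i(p)=-\frac{w_i}2\int_{\mathbb S_p}\frac{\operatorname{sign}\langle\operatorname{grad}x_i,s\rangle\ \operatorname{hess}x_i(s,s)}{\|s\|_{\mathcal B_U}^{d+3}}\,s\,ds.$$
For $i\ge2$, $b_i$ is continuous at $p_0$ by dominated convergence.

The components $u$ of $\operatorname{grad}x_1$ in an orthonormal frame are local coordinates at $p_0$. Let $e$ be the unit vector along $\operatorname{grad}f(p_0)$. As $u\to0$ with $u/|u|\to\pm e$,
$$\langle b_1,e\rangle\longrightarrow\mp\frac{w_1}2\int_{\mathbb S_{p_0}}\frac{|\langle e,s\rangle|\operatorname{hess}x_1(s,s)}{\|s\|_{\mathcal B_U}^{d+3}}\,ds\ne0.\tag{13}$$
Lemma 9 applies with $k=d$ and a narrow cone around $e$. ∎

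### 6.2 Example: flat torus, $\ell_1$-norm

Let $\mathcal M=\{(\cos\theta_1,\sin\theta_1,\dots,\cos\theta_d,\sin\theta_d)\}\subseteq\mathbb R^{2d}$. Take the unrotated $\ell_1$-norm and $f=\sin\theta_1$. At the point $\theta=(0,\frac\pi4,\dots,\frac\pi4)$, only the first coordinate is critical. With $e=\partial/\partial\theta_1$,
$$\operatorname{grad}x_1=-\sin\theta_1\,e,\qquad\operatorname{hess}x_1(s,s)=-\cos\theta_1\,\langle e,s\rangle^2.$$
The computation (13) now gives a jump across the hypersurface $\theta_1=0$. By Lemma 9 and Theorem 7, $R_n(\mathcal B)\asymp n^{-1/(d+3)}$.

For $d=5$, the error is thus of order $n^{-1/8}$. After a random rotation of the norm, its expectation is $O(n^{-4/11})$.

## 7 Conclusion

The convergence theorem of [8] admits no pointwise rate valid for all norms. It does admit the integrated rate $n^{-1/(d+3)}$, and this cannot be improved on a generic manifold with $D\ge2d$. Sufficiently low codimension on a generic manifold, or a random orientation in dimension at least five, removes the loss.

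Several questions remain open.

- **Intermediate codimension.** We have not determined the generic worst-case rate for $2d-5\le D\le2d-1$, apart from the hypersurfaces in part 2 of Theorem 7.
- **Dimension four.** Is a logarithmic factor necessary in $\rho_*$?
- **Other estimators.** Our lower bounds concern the graph Laplacian with one deterministic bandwidth, applied to a fixed function. They do not cover its spectrum, or other estimators of $\Delta_{\mathcal M,\mathcal B}f$. How much can a location-dependent bandwidth recover?

## Appendices

### A Proof of Lemma 2

Consider the manifold of triples $(P,p,\nu)$, where $p\in\mathcal M$ and $\nu\ne0$ is normal to $(\mathrm{id}+P)(\mathcal M)$ at $p+P(p)$. Adding to $P$ a homogeneous quadratic in $x-p$ preserves this point and its tangent space. It changes the second fundamental form there by an arbitrary normal-valued symmetric form.

Hence $(P,p,\nu)\mapsto\langle\nu,Q\rangle$ is a submersion in local trivializations. By Sard's theorem in the form of parametric transversality, for almost every $P$ its restriction to that value of $P$ is transverse to all corank strata.

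Now fix $p$, the $1$-jet of $P$ at $p$, and a nonzero tangent vector $v$. By the same observation, $Q(v,\cdot)\in\mathbb R^{m\times d}$ is a surjective affine function of the quadratic part of $P$. It therefore has rank $\min(d,m)$ almost everywhere. Fubini's theorem gives $k=d+1-\min(d,m)=\max(1,2d+1-D)$. ∎

### B Proof of Lemma 12

Put $\Lambda=1+\lambda t^2$ and $\theta=\Lambda/\lambda$. Integrals in $u_0$ and $u$ below run over fixed small enlargements of $\Omega$.

**Step 1: apply Plancherel's theorem at scale $t$.** Let $\chi$ be a real cutoff, equal to $1$ on $|y|\le7$ and supported in $|y|\le8$. Set $E_{u_0}(y)=\chi(y)e^{i\lambda\varphi(u_0+ty)/t}$, and extend $q$ by zero outside $|s|\le 6$. For $|z|\le1$,
$$|Sq(u_0+tz)|=\Big|\int E_{u_0}(z+s)q(s)\,ds\Big|.$$
Apply Plancherel's theorem in $z$ and integrate in $u_0$. With $\omega^*(u_0)=\sup_{|u-u_0|\le t}\omega(u)$, we get
$$\int_\Omega\omega|Sq|^2\,du\lesssim\|q\|_{L^2}^2\ \sup_\zeta\int\omega^*(u_0)\,|\widehat E_{u_0}(\zeta)|^2\,du_0.\tag{14}$$

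**Step 2: bound the Fourier transform by a sublevel set.** Fix $u_0$ and $\zeta$. Let $H=\nabla^2\varphi(u_0)$ and $\phi(y)=\lambda\varphi(u_0+ty)/t-\langle\zeta,y\rangle$. On bounded sets, $\nabla^2\phi=\lambda tH+O(\lambda t^2)$, and all higher derivatives of $\phi$ are $O(\lambda t^2)$.

Call an index $i$ *large* if $\mu_i(u_0)\ge C_0t/2$. Let $r$ be the number of large indices, and $V$ the span of the corresponding eigenvectors. We claim that
$$|\widehat E_{u_0}(\zeta)|^2\lesssim\Lambda^{-r}\operatorname{vol}\{|y|\le8+d:|\nabla\phi(y)|\le C\lambda^\epsilon\Lambda\}+\lambda^{-d}.\tag{15}$$

Start from the identity
$$|\widehat E_{u_0}(\zeta)|^2=2^d\iint\chi(y+z)\chi(y-z)\,e^{i(\phi(y+z)-\phi(y-z))}\,dz\,dy.$$
The phase is $2\langle\nabla\phi(y),z\rangle$ plus a function whose $z$-derivatives are all $O(\Lambda)$. Integration by parts bounds the inner integral by $O((1+|\nabla\phi(y)|/\Lambda)^{-N})$ for every $N$. Therefore
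$$|\widehat E_{u_0}(\zeta)|^2\lesssim\operatorname{vol}(\mathcal Y)+\lambda^{-d},\qquad\mathcal Y=\{|y|\le8:|\nabla\phi(y)|\le\lambda^\epsilon\Lambda\}.$$
This proves (15) if $\lambda t^2\le1$, if $r=0$, or if $\mathcal Y$ is empty.

Otherwise, freeze the variables in $V^\perp$, use the same identity on $V$, and integrate by parts in $y$ instead. For $z\in V$, the gradient of the phase along $V$ is $2\lambda tHz+O(\lambda t^2|z|)$. Its length is at least $\lambda t|Hz|$ when $C_0$ is large. The higher $y$-derivatives are $O(\lambda t^2|z|)$, hence $O(\lambda t|Hz|)$. Writing $\gamma_i=\lambda t\mu_i(u_0)$, we obtain
$$|\widehat E_{u_0}(\zeta)|^2\lesssim\int_V(1+\lambda t|Hz|)^{-d-1}dz\lesssim\prod_{i\text{ large}}\gamma_i^{-1}.$$
Around a point of $\mathcal Y$, take the box with sides $\Lambda/\gamma_i\le1$ in the large eigendirections and $1$ in the others. On this box $\nabla\phi$ varies by $O(\Lambda)$. Its volume is $\Lambda^r\prod_{i\text{ large}}\gamma_i^{-1}$, which proves (15).

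**Step 3: insert the weight.** The functions $\mu_i$ are uniformly Lipschitz. So if $C_0$ is large, an index that is not large contributes exactly $\lambda^{-1}$ to $\omega$ within distance $t$ of $u_0$. For a large index, $\mu_i$ varies by a bounded factor within distance $(8+d)t$. Hence, for $|u-u_0|\le(8+d)t$,
$$\omega^*(u_0)\Lambda^{-r}\lesssim\Lambda^{-d}\theta^{d-r}\prod_{i\text{ large}}(\theta+\mu_i(u))\le\Lambda^{-d}\prod_{i=1}^d(\theta+\mu_i(u)).$$
Substitute (15) into (14), and change variables to $u=u_0+ty$. The integral on the right of (14) is $\lesssim\lambda^{-d}+\Lambda^{-d}I$, where
$$I=\int_{|\nabla\varphi(u)-\zeta/\lambda|\le C\lambda^\epsilon\theta}\ \prod_{i=1}^d(\theta+\mu_i(u))\,du.$$

**Step 4: estimate the sublevel integral.** Divide the domain into $O(\lambda^{d\epsilon})$ cubes of side at most $\lambda^{-\epsilon}$. On each cube, replace $\varphi$ by its Taylor polynomial of degree $\lceil2+1/\epsilon\rceil$. This changes the gradient and the Hessian by $O(\lambda^{-1})$, hence by $O(\theta)$, so it affects only the constants.

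By the Cauchy–Binet formula, the integrand is at most a constant times the sum of the terms $\theta^{d-j}|\mathfrak m|$, where $\mathfrak m$ runs over the $j\times j$ minors of the Hessian and $0\le j\le d$. Each minor is the Jacobian of $j$ components of the gradient with respect to $j$ variables.

Freeze the other variables. By Bézout's theorem, each value of this polynomial map has $O_\epsilon(1)$ nondegenerate preimages. The area formula then bounds the integral of $|\mathfrak m|$ over the sublevel set by $O((\lambda^\epsilon\theta)^j)$.

Summing over minors and cubes gives $I\lesssim\lambda^{2d\epsilon}\theta^d$. Since $\Lambda^{-d}\theta^d=\lambda^{-d}$ and $\epsilon$ is arbitrary, the lemma follows. ∎
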